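# Necessary and sufficient conditions for geometric ergodicity of conditional independence samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional Metropolis–Hastings samplers in which each of finitely many components is updated either from an independence proposal with an arbitrary weight function, or from a general proposal with a bounded weight function. We show that such a sampler is geometrically ergodic if and only if a certain truncated Gibbs sampler is. This contains the bounded-weight theorem of Jones, Roberts and Rosenthal, together with its converse. If the weights are uniformly tight under the full conditionals, and the target satisfies two conditional mixing assumptions, the criterion reduces to finitely many bounds on return probabilities. The mixing assumptions hold for strongly log-concave targets whose log density has a bounded Hessian. For Gaussian targets, with positive proposal densities of fixed shape translated by the conditional means, we obtain a complete classification.

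*Keywords:* Markov chain Monte Carlo; Metropolis-within-Gibbs; independence sampler; geometric ergodicity; Poincaré inequality

*2020 Mathematics Subject Classification:* Primary 60J05; 60J22; 65C05

## 1. Introduction

Markov chain Monte Carlo algorithms for multivariate distributions often update one component at a time. When a full conditional cannot be simulated, the corresponding Gibbs update is replaced by a Metropolis–Hastings update, and the result is a *conditional Metropolis–Hastings* (CMH) sampler. We ask when this sampler is geometrically ergodic.

We first describe the problem for a target $\pi$ of two variables, with conditional densities $f_{X|Y}$ and $f_{Y|X}$. Let the current state be $(x,y)$.

**Algorithm 1.** (*One iteration of the CMH sampler.*)

1. Draw $y'\sim f_{Y|X}(\cdot\mid x)$.
2. Propose $x'\sim q(\cdot\mid x,y')$, and accept or reject it by the Metropolis–Hastings rule for $f_{X|Y}(\cdot\mid y')$.

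The choice $q=f_{X|Y}$ gives the deterministic-scan Gibbs sampler (DUGS). If $q$ does not depend on $x$, we have a *conditional independence sampler* (CIS). Jones, Roberts and Rosenthal [11, Theorem 5] proved that Algorithm 1 is geometrically ergodic when DUGS is geometrically ergodic and the weight function $w=f_{X|Y}/q$ is bounded. For an ordinary independence sampler, bounded weights are also necessary [17]. For the CIS they are not [11, Example 2], because the update of $Y$ can free the chain from a state of large weight.

Much of the later work retains a uniform assumption on the conditional updates. Qin and Jones [19] obtained converses for two components. Qin, Ju and Wang [20] compared random scans under a uniform conditional spectral gap. For two components they also allowed nonuniform gaps which are not too small with high probability. Kwon, Jones and Qin [14] treated deterministic scans with any number of components, assuming that each update is at $L^2$ distance less than 1 from its Gibbs counterpart. For independence proposals this again amounts to bounded weights. Conductance comparisons appear in [1], and Gao, Roberts and Wang [8] derived subgeometric bounds for two components without uniform gaps. To our knowledge, no necessary and sufficient condition has been given for the general CIS with unbounded weights.

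Our condition involves the following algorithm. Let $a(x,y)$ be the probability that a proposal for $X$ made from $(x,y)$ is accepted, and fix $\epsilon>0$.

**Algorithm 2.** (*One iteration of the $\epsilon$-truncated Gibbs sampler.*)

1. Draw $y'\sim f_{Y|X}(\cdot\mid x)$.
2. If $a(x,y')>\epsilon$, draw $x'$ from $f_{X|Y}(\cdot\mid y')$ conditioned on $a(x',y')>\epsilon$. Otherwise keep $x$.

Theorem 1 shows that the CIS is geometrically ergodic if and only if Algorithm 2 is, for some $\epsilon>0$. It holds for any number of components, each having an independence proposal or a bounded weight. When all weights are bounded and $\epsilon$ is small, nothing is truncated, and we recover [11, Theorem 5].

Theorem 2 makes the criterion explicit when the weights are tight and the target satisfies two mixing assumptions. For example, suppose that the two-variable DUGS is geometrically ergodic with a compact Markov operator, and that $w$ is tight under $f_{X|Y}(\cdot\mid y)$ uniformly in $y$. Then the CIS is geometrically ergodic exactly when
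$$
\operatorname*{ess\,inf}_x\ \pi\big(w(X,Y)\le c\mid X=x\big)>0\quad\text{for some }c<\infty .
$$
A return condition of this kind is one of the sufficient conditions for uniform ergodicity in [11, Theorem 4].

Section 2 contains preliminary material. The truncation criterion is proved in Section 3 and the return criterion in Section 4. In Section 5 we apply them to log-concave and Gaussian targets. There we exhibit geometrically ergodic samplers, in every dimension, in which all but one of the updates have zero conditional spectral gap at every value of the conditioning variables.

**Remark 1.** We do not treat proposals which both depend on the current value of the updated component and have unbounded weights. In particular, random-walk proposals on unbounded spaces are generally not covered.

## 2. Preliminaries

### 2.1. Background on Markov chains

Let $P$ be a Markov kernel on a standard Borel space, with invariant distribution $\pi$. It is *geometrically ergodic* if, for some $t<1$ and some finite function $M$,
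$$
\|P^n(x,\cdot)-\pi\|_{\rm TV}\le M(x)t^n\quad\text{for all $n$ and $\pi$-almost every }x .
$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $\|P\|$ for the norm of $P$ on mean-zero functions. A reversible kernel $K$ has Dirichlet form
$$
\mathcal E_K(h)=(h,h-Kh)=\tfrac12\iint (h(x)-h(y))^2\,\pi(dx)K(x,dy).
$$
It is *positive* if $(h,Kh)\ge0$ for all $h\in L^2(\pi)$.

If $P^n(x,\cdot)\to\pi$ in total variation for almost every $x$, then $P$ is $\pi$-irreducible and aperiodic on an absorbing set of full measure. We apply the first two of the following standard results on that set.

**(F1)** If $P$ is geometrically ergodic, there are a set $F$, an integer $k$, constants $\delta_0>0$ and $\lambda\in(0,1)$, a probability measure $\nu$, and a function $V\ge1$ with $\pi(V)<\infty$, such that almost everywhere $P^k(x,\cdot)\ge\delta_0\nu$ on $F$ and $PV\le\lambda V$ off $F$. See [18, Chapters 14 and 15] and [21].

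**(F2)** If $P$ is $\pi$-irreducible and aperiodic and $\|P\|<1$, then $P$ is geometrically ergodic [13, Theorem 1.3].

**(F3)** If $K$ is reversible and $\inf_h\mathcal E_K(h)/\operatorname{Var}_\pi(h)=0$, there are sets $A_n$ with $0<\pi(A_n)\le\frac12$ and $\mathcal E_K(\mathbf 1_{A_n})/\pi(A_n)\to0$. This is Cheeger's inequality [15].

### 2.2. The kernels

Let $\pi$ have density $f$ with respect to a product $\mu=\mu_1\times\dots\times\mu_d$ of $\sigma$-finite measures on standard Borel spaces, with $d\ge2$. The state space is $\{f>0\}$. We assume that no coordinate is almost surely constant, since such a coordinate can be deleted.

For $S\subseteq[d]=\{1,\dots,d\}$, let $x_{(S)}$ denote the coordinates outside $S$. Let $\mathcal F_S$ be the $\sigma$-field they generate, and let $E_S$ be conditional expectation given $\mathcal F_S$. Thus $E_i=E_{\{i\}}$ is the Gibbs update of coordinate $i$, whose density is denoted by $f_i(\cdot\mid x_{(i)})$.

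Given a proposal density $q_i(x_i'\mid x)$, define the weights
$$
w_i(x_i',x)=\frac{f_i(x_i'\mid x_{(i)})}{q_i(x_i'\mid x)},\qquad w_i(x)=w_i(x_i,x).
$$
Write $x'$ for $x$ with $x_i$ replaced by $x_i'$. The Metropolis–Hastings update $K_i$ moves from $x$ to $x'$ with subprobability density
$$
f_i(x_i'\mid x_{(i)})\left[\frac1{w_i(x_i',x)}\wedge\frac1{w_i(x_i,x')}\right],\tag{1}
$$
and otherwise stays at $x$. The integral of (1) is the acceptance probability $a_i(x)$. The deterministic-scan and random-scan samplers are
$$
P_{\rm CMH}=K_1\cdots K_d,\qquad P_{\rm RCMH}=\sum_i p_iK_i,
$$
where the selection probabilities $p_i$ are positive.

We call $q_i$ an *independence proposal* if it depends on $x$ only through $x_{(i)}$. The sampler is *admissible* if there is a constant $C\ge1$ such that, for each $i$, either $q_i$ is an independence proposal or $w_i(x_i',x)\le C$ everywhere. A Gibbs update satisfies both alternatives.

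For $\epsilon>0$, put $G_i(\epsilon)=\{x:a_i(x)>\epsilon\}$. The truncated update $P_i^\epsilon$ acts as follows. If $x\in G_i(\epsilon)$, it draws coordinate $i$ from its full conditional restricted to $G_i(\epsilon)$. If $x\notin G_i(\epsilon)$, or if that restriction has zero mass, it stays at $x$. The *truncated Gibbs sampler* is
$$
P^\epsilon_{\rm DUGS}=P_1^\epsilon\cdots P_d^\epsilon .
$$

Each $P_i^\epsilon$ is an orthogonal projection, and so is reversible and positive. Its Dirichlet form is
$$
\mathcal E_i^\epsilon(h)=\min_{k}\int_{G_i(\epsilon)}\big(h(x)-k(x_{(i)})\big)^2\,\pi(dx).\tag{2}
$$
In particular, $\mathcal E_i^\epsilon(h)$ is nonincreasing in $\epsilon$ and is at most $\operatorname{Var}_\pi(h)$. With $\mathcal E_i=\mathcal E_{K_i}$, define
$$
\gamma=\inf_h\frac{\sum_i\mathcal E_i(h)}{\operatorname{Var}_\pi(h)},\qquad
\gamma_\epsilon=\inf_h\frac{\sum_i\mathcal E_i^\epsilon(h)}{\operatorname{Var}_\pi(h)} .
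$$

### 2.3. Drift and Poincaré inequalities

We need to pass between geometric ergodicity and the positivity of $\gamma$ or $\gamma_\epsilon$. For Algorithm 1 this can be done through a reversible marginal chain [11], [19]. For larger $d$ that device is unavailable (compare [6, Open Problem 1.3]), so we include a proof of the version we use.

The step from drift to a Poincaré inequality adapts ideas of [3] and [7]. The telescoping argument in the other direction is that of [2], [6] and [14].

**Proposition 1.** *For each $i$, let $K_i$ be a $\pi$-reversible kernel which either redraws coordinate $i$ from a subprobability density with respect to $\mu_i$ or stays put. Suppose that $K_i(x,\cdot)\ge\delta N_i(x,\cdot)$ almost everywhere, where $\delta>0$ and $N_i$ is a positive reversible Markov kernel. Then each of $K_1\cdots K_d$ and $\sum_ip_iK_i$ is geometrically ergodic if and only if $\gamma>0$.*

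*Proof.* Write $P=K_1\cdots K_d$ and $\mathcal E=\sum_i\mathcal E_i$.

*Sufficiency.* Let $\gamma>0$. The spectrum of $K_i$ lies in $[\delta-1,1]$, so $\|h\|^2-\|K_ih\|^2\ge\delta\mathcal E_i(h)$. For $h$ of mean zero, put $h_d=h$ and $h_{i-1}=K_ih_i$. Then
$$
\|h\|^2-\|Ph\|^2\ge\delta\sum_j\mathcal E_j(h_j).
$$
The seminorm $\mathcal E_i^{1/2}$ is bounded by $\sqrt2\|\cdot\|$, and $\|h_j-h_{j-1}\|^2\le2\mathcal E_j(h_j)$. Hence $\mathcal E_i(h)^{1/2}\le2\sum_j\mathcal E_j(h_j)^{1/2}$. It follows that
$$
\|P\|^2\le1-\frac{\delta\gamma}{4d^2}.\tag{3}
$$
On mean-zero functions, $\sum_ip_iK_i$ has spectrum in $[\delta-1,\,1-\gamma\min_ip_i]$, so its norm is also less than 1.

Both stationary chains are therefore ergodic. From almost every starting point, every nonconstant coordinate is eventually redrawn. On the event that this has happened by time $n$, the law of the state is absolutely continuous with respect to $\mu$, and hence with respect to $\pi$. (A constant coordinate would sit at an atom of $\mu_i$ and would not affect this.) Absolutely continuous initial laws converge to $\pi$ in total variation, by the norm bounds and approximation in $L^1(\pi)$. Thus both chains converge from almost every starting point, and (F2) applies.

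*Necessity.* Suppose that $P$ is geometrically ergodic and $\gamma=0$. Take $F,k,\delta_0,\nu,\lambda,V$ from (F1). Choose bounded functions $h_n$ with
$$
\nu(h_n)=0,\qquad \|h_n\|=1,\qquad \mathcal E(h_n)\to0,
$$
and define probability measures $\varrho_n=h_n^2\pi$. The minorisation, followed by the triangle inequality over $kd$ updates, gives
$$
\delta_0\varrho_n(F)\le\iint(h_n(x)-h_n(y))^2\pi(dx)P^k(x,dy)\le2(kd)^2\mathcal E(h_n)\to0.\tag{4}
$$
Put $V_d=V$, $V_{i-1}=K_iV_i$ and $r_i=V_{i-1}/V_i$. Then $\prod_ir_i\le\lambda$ off $F$.

We first show that $r_i$ is rarely small. Let $\phi=h_n\mathbf 1_{\{r_i<t\}}$. Integrating
$$
2\phi(x)\phi(y)\le\phi(x)^2\frac{V_i(y)}{V_i(x)}+\phi(y)^2\frac{V_i(x)}{V_i(y)}
$$
against $\pi(dx)N_i(x,dy)$ gives $(\phi,N_i\phi)\le t\|\phi\|^2/\delta$. Since $0\le N_i\le I$ as an operator and $\mathcal E_{N_i}\le\mathcal E/\delta$, the Cauchy–Schwarz inequality yields
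$$
\|\phi\|^2=(\phi,N_ih_n)+(\phi,h_n-N_ih_n)\le\|\phi\|\Big(\sqrt{t/\delta}+\sqrt{\mathcal E(h_n)/\delta}\Big).
$$
Consequently,
$$
\varrho_n(r_i<t)\le2\big(t+\mathcal E(h_n)\big)/\delta.\tag{5}
$$

Next fix $M>0$, and let $\chi_i(x,y)$ be $\log(V_i(y)/V_i(x))$ truncated to $[-M,M]$. By Jensen's inequality,
$$
\int\chi_i(x,y)K_i(x,dy)\le u_i(x):=M\wedge\log\big(r_i(x)+e^{-M}\big).
$$
As $\chi_i$ is antisymmetric and $K_i$ is reversible,
$$
\varrho_n(u_i)\ge\tfrac12\iint\big(h_n(x)^2-h_n(y)^2\big)\chi_i(x,y)\,\pi(dx)K_i(x,dy)\ge-M\sqrt{2\mathcal E(h_n)}.\tag{6}
$$
We always have $\sum_iu_i\le dM$. Outside $F\cup\{\min_ir_i<e^{-M/2}\}$, we have $\sum_iu_i\le\log\lambda+de^{-M/2}$. Integrating with respect to $\varrho_n$ and using (4)–(6), we obtain in the limit
$$
0\le\log\lambda+de^{-M/2}+(dM-\log\lambda)\frac{2d}{\delta}e^{-M/2}.
$$
This is false for large $M$.

The argument for necessity used only reversibility and domination of a positive kernel. It therefore also applies to the single factor $\sum_ip_iK_i$, whose Dirichlet form is comparable with $\mathcal E$. ∎

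## 3. Geometric ergodicity of the CMH sampler via truncation

### 3.1. The truncation criterion

We begin by writing an independence update as a mixture of truncated Gibbs updates. The identity is a form of the known level-set structure of the independence sampler, which underlies the spectral calculations of [9], [16] and [23].

**Lemma 1.** *If $q_i$ is an independence proposal then, for $\pi$-almost every $x$,*
$$
K_i(x,\cdot)=\int_0^1P_i^s(x,\cdot)\,ds .
$$

*Proof.* Fix $x_{(i)}$. Let $\varpi$ be the full conditional distribution, and regard $u=1/w_i$ as a function of the $i$th coordinate $z$. Let $u^*$ be its essential supremum. By (1), accepted moves have density $u(z)\wedge u(z')$ with respect to $\varpi$. Thus $a_i=A(u)$, where
$$
A(t)=\int(t\wedge u)\,d\varpi=\int_0^t\varpi(u>r)\,dr .
$$
The function $A$ is strictly increasing up to $u^*$ and constant afterwards. Hence $\{u>t\}=\{a_i>A(t)\}$ for $t<u^*$. For $u(z),u(z')\le u^*$, the substitution $s=A(t)$ gives
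$$
u(z)\wedge u(z')=\int_0^{u^*}\mathbf 1_{\{u(z)>t\}}\mathbf 1_{\{u(z')>t\}}\,dt
=\int_0^{A(u^*)}\frac{\mathbf 1_{\{a_i(z)>s\}}\mathbf 1_{\{a_i(z')>s\}}}{\varpi(a_i>s)}\,ds .
$$
For $s\ge A(u^*)$ the set $\{a_i>s\}$ is empty. The moving parts of the two kernels therefore agree, and so do the remaining masses at $x$. ∎

**Theorem 1.** *For an admissible sampler, the following are equivalent.*

(i) *$P_{\rm CMH}$ is geometrically ergodic.*

(ii) *$P_{\rm RCMH}$ is geometrically ergodic for some, or equivalently all, selection probabilities.*

(iii) *$P^\epsilon_{\rm DUGS}$ is geometrically ergodic for some $\epsilon>0$.*

(iv) *$P^\epsilon_{\rm DUGS}$ is geometrically ergodic for all sufficiently small $\epsilon>0$.*

*Moreover,*
$$
\epsilon\gamma_\epsilon\le\gamma\le2\gamma_\epsilon+d\epsilon,\qquad 0<\epsilon<1/C.\tag{7}
$$

*Proof.* Let $\epsilon<1/C$. We claim that, for each $i$,
$$
\epsilon\,\mathcal E_i^\epsilon(h)\le\mathcal E_i(h)\le2\mathcal E_i^\epsilon(h)+\epsilon\operatorname{Var}_\pi(h).\tag{8}
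$$

Suppose that $q_i$ is an independence proposal. By Lemma 1, $K_i$ is positive and $\mathcal E_i=\int_0^1\mathcal E_i^s\,ds$. Split this integral at $s=\epsilon$. Since the integrand is nonincreasing and is bounded by the variance, (8) follows.

Suppose instead that $w_i\le C$. By (1), $K_i\ge C^{-1}E_i$ as kernels, and $a_i\ge1/C$. Thus $P_i^\epsilon=E_i$, and the lower bound in (8) holds. For the upper bound,
$$
\mathcal E_i(h)=\mathcal E_i(h-E_ih)\le2\|h-E_ih\|^2=2\mathcal E_i^\epsilon(h).
$$

Summing (8) over $i$ proves (7). Since $\gamma_\epsilon$ is nonincreasing, $\gamma>0$ if and only if $\gamma_\epsilon>0$ for some $\epsilon$, and then $\gamma_\epsilon>0$ for all smaller $\epsilon$.

Proposition 1 applies to the $K_i$ with $\delta=1/C$, and to the $P_i^\epsilon$ with $\delta=1$. It identifies (i) and (ii) with $\gamma>0$, and geometric ergodicity of $P_{\rm DUGS}^\epsilon$ with $\gamma_\epsilon>0$. ∎

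**Remark 2.** If every weight is bounded, then $P_{\rm DUGS}^\epsilon=P_{\rm DUGS}$ for small $\epsilon$. So Theorem 1 contains [11, Theorems 5, 6 and 9] and their converses. For any admissible sampler, (3) and (7) also give the explicit bound
$$
\|P_{\rm CMH}\|^2\le1-\frac{\epsilon\gamma_\epsilon}{4Cd^2},\qquad 0<\epsilon<1/C .
$$

### 3.2. The case of two variables

The next lemma is a conditional version of the necessary condition of Roberts and Tweedie [22] on rejection probabilities. It is used again in Section 4.

**Lemma 2.** *If $\gamma_\epsilon>0$ then, for every $S\subsetneq[d]$, the function*
$$
\rho=\pi\Big(\bigcup_{j\notin S}G_j(\epsilon)\,\Big|\,\mathcal F_S\Big)
$$
*has a positive essential infimum.*

*Proof.* Let $B\in\mathcal F_S$. By (2), $\mathcal E_i^\epsilon(\mathbf 1_B)=0$ for $i\in S$, and $\mathcal E_j^\epsilon(\mathbf 1_B)\le\pi(B\cap G_j(\epsilon))$ for $j\notin S$. Hence
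$$
\gamma_\epsilon\,\pi(B)(1-\pi(B))\le d\int_B\rho\,d\pi.\tag{9}
$$
If the essential infimum is zero, each $B_n=\{\rho<1/n\}$ has positive probability. Then (9) gives $1-\pi(B_n)\le d/(n\gamma_\epsilon)$. Since the $B_n$ decrease, $\rho=0$ almost surely. Now (9) makes $\mathcal F_S$ trivial, contrary to the assumption that no coordinate is constant. ∎

For Algorithm 1, the criterion can be stated in terms of an ordinary Gibbs sampler with a restricted target.

**Corollary 1.** *The two-variable CIS is geometrically ergodic if and only if, for some $\epsilon\in(0,1)$, the set $G=\{a>\epsilon\}$ satisfies both of the following.*

(i) $\operatorname{ess\,inf}_x\pi(G\mid X=x)>0$.

(ii) *DUGS for the target $\tilde\pi=\pi(\cdot\mid G)$ is geometrically ergodic.*

*Proof.* The $Y$-update is not truncated. For any $h$, let $h'=\mathbb E_\pi[h\mid X]$. Then
$$
\operatorname{Var}_\pi(h)=\operatorname{Var}_\pi(h')+\|h-h'\|^2,\qquad
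\mathcal E_X^\epsilon(h')^{1/2}\le\mathcal E^\epsilon_X(h)^{1/2}+\|h-h'\|.
$$
So $\gamma_\epsilon>0$ if and only if $\mathcal E_X^\epsilon$ dominates a positive multiple of $\operatorname{Var}_\pi$ on functions of $x$ alone. By (2), $\mathcal E_X^\epsilon/\pi(G)$ is the Dirichlet form of the Gibbs $X$-update for $\tilde\pi$. The same reduction and Proposition 1 therefore show that (ii) is equivalent to the corresponding bound with $\operatorname{Var}_{\tilde\pi}$.

Under (i), the $X$-marginals of $\pi$ and $\tilde\pi$ are bounded by multiples of each other, so the two bounds are equivalent. Finally, $\gamma_\epsilon>0$ implies (i) by Lemma 2. The result follows from Theorem 1. ∎

## 4. Return probabilities

### 4.1. An explicit criterion

Consider the following condition on the weights.

**(R)** There are $c<\infty$ and $\delta>0$ such that, for every $S\subsetneq[d]$, including the empty set,
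$$
\pi\Big(\min_{j\notin S}w_j\le c\,\Big|\,\mathcal F_S\Big)\ge\delta\quad\text{almost surely.}
$$

In words, once the coordinates in $S$ are in conditional equilibrium, some other coordinate has a reasonable chance of having a moderate weight. We shall see that (R) is necessary for every admissible sampler, and sufficient under three further assumptions.

The first concerns the proposals. We call the weights *tight* if, for every $i$,
$$
\lim_{c\to\infty}\ \operatorname{ess\,sup}\ \pi(w_i>c\mid\mathcal F_i)=0 .
$$
For an independence proposal, $E_i\log^+w_i\le\mathrm{KL}(f_i\,\|\,q_i)+1$. So it suffices that this Kullback–Leibler divergence be bounded in $x_{(i)}$.

The other two assumptions concern only the target.

**(C1)** There is a constant $C_1$ such that, for all $S\subseteq[d]$ and $h\in L^2(\pi)$,
$$
\|h-E_Sh\|^2\le C_1\sum_{i\in S}\|h-E_ih\|^2 .
$$

**(C2)** For every $\eta>0$ there is an $s\in(0,1)$ such that, whenever $j\notin S$, $B\in\mathcal F_S$ and $B'\in\mathcal F_j$,
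$$
E_{S\cup\{j\}}\mathbf 1_{B\cup B'}\le s\ \text{ almost surely}\quad\Longrightarrow\quad\pi(B\cap B')\le\eta\,\pi(B\cup B').
$$

Condition (C1) says that the Gibbs samplers for the conditional distributions of $\pi$ have uniform spectral gaps. Condition (C2) is a conditional form of uniform integrability of a Markov operator, as studied in [10]. It holds automatically for $S=\emptyset$.

**Theorem 2.** *If an admissible CMH sampler is geometrically ergodic, then* (R) *holds. Conversely, an admissible CMH sampler is geometrically ergodic if its weights are tight and* (C1), (C2) *and* (R) *hold.*

The proof of the converse enlarges a set of equilibrated coordinates one at a time. This resembles the relation between bootstrap percolation and kinetically constrained models [5]; the truncated Gibbs sampler is itself a constrained heat-bath dynamics.

*Proof.* For an independence proposal, (1) gives $a_j\le1/w_j$. Thus, for every $j$,
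$$
G_j(\epsilon)\subseteq\{w_j\le\max(C,1/\epsilon)\}.
$$
Necessity of (R) now follows from Theorem 1 and Lemma 2.

For the converse, use tightness to choose $c_0\ge C$ with $\pi(w_i>c_0\mid\mathcal F_i)\le\frac12$ for all $i$. If $c\ge c_0$ and $w_i(x)\le c$, then (1) gives $a_i(x)\ge1/(2c)$. Hence, up to null sets,
$$
\{w_i\le c\}\subseteq G_i(\epsilon)\qquad\text{for }c\ge c_0,\ \epsilon<1/(2c).\tag{10}
$$
In particular,
$$
\tau(\epsilon):=\max_i\operatorname{ess\,sup}\pi\big(G_i(\epsilon)^c\mid\mathcal F_i\big)\to0\quad\text{as }\epsilon\to0 .
$$

Suppose that $\gamma=0$. Apply (F3) to $d^{-1}\sum_iK_i$ and use (8). This gives sets $A=A_n$ with $0<\pi(A)\le\frac12$ such that, as $n\to\infty$,
$$
\mathcal E_i^\epsilon(\mathbf 1_A)=o(\pi(A))\quad\text{for every $i$ and every fixed }\epsilon\in(0,1/C).\tag{11}
$$
For $0<t\le\frac12$, define
$$
H_S(t)=\{E_S\mathbf 1_A\ge t\}\in\mathcal F_S .
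$$
Markov's inequality gives $\pi(H_S(t))\le\pi(A)/t$.

*Step 1: for every $S$ and $t$,*
$$
\pi(H_S(t)\setminus A)=o(\pi(A)).\tag{12}
$$
Write $H=H_S(t)$ and $h=\mathbf 1_{A\cap H}$, and let $i\in S$. Choose a $[0,1]$-valued minimiser $k$ in (2) for the function $\mathbf 1_A$. Since $k\mathbf 1_H$ is $\mathcal F_i$-measurable,
$$
\|h-E_ih\|^2\le\int_H(\mathbf 1_A-k)^2d\pi\le\mathcal E_i^\epsilon(\mathbf 1_A)+\tau(\epsilon)\pi(A)/t .
$$
Letting $n\to\infty$ and then $\epsilon\to0$ shows that the left-hand side is $o(\pi(A))$. With $p=E_S\mathbf 1_A$, condition (C1) now gives
$$
t\,\pi(H\setminus A)\le\int_Hp(1-p)\,d\pi=\|h-E_Sh\|^2=o(\pi(A)).
$$

*Step 2.* Fix $\epsilon<1/C$ so small that $\tau(\epsilon)\le\frac14$ and that (10) applies with the constant $c$ of (R), enlarged to $c_0$ if necessary. Write $G_j=G_j(\epsilon)$. Evaluating (2) gives
$$
\mathcal E_j^\epsilon(\mathbf 1_A)=\int\frac{(E_j\mathbf 1_{G_j\cap A})(E_j\mathbf 1_{G_j\setminus A})}{E_j\mathbf 1_{G_j}}\,d\pi .
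$$
Outside $H_j(t)$ we have $E_j\mathbf 1_{G_j\setminus A}\ge\frac14$. Therefore, by (11),
$$
\pi\big((A\cap G_j)\setminus H_j(t)\big)\le4\mathcal E_j^\epsilon(\mathbf 1_A)=o(\pi(A)).\tag{13}
$$

*Step 3.* Call $S$ *filled* if $\limsup_n\pi(H_S(t))/\pi(A)>0$ for some $t$. The empty set is filled, because $H_\emptyset(t)=A$. We show that every filled proper subset $S$ is contained in a larger filled set.

Choose $t$ as in the definition and put $B=H_S(t)$. By (R) and (10),
$$
\sum_{j\notin S}\pi(B\cap G_j)\ge\delta\pi(B).
$$
So $\limsup_n\pi(B\cap G_j)/\pi(A)>0$ for some $j\notin S$. Put $B'=H_j(t)$ and $T=S\cup\{j\}$. By (12) and (13), $\pi((B\cap G_j)\setminus B')=o(\pi(A))$. Hence
$$
\theta:=\limsup_n\frac{\pi(B\cap B')}{\pi(A)}>0 .
$$

Take $s$ from (C2) with $\eta=\theta t/4$, and let $D=\{E_T\mathbf 1_{B\cup B'}>s\}$. Since $D\in\mathcal F_T$, condition (C2) applies to $B\setminus D$ and $B'\setminus D$. It yields
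$$
\pi(B\cap B')\le\pi(D)+\eta\,\pi(B\cup B')\le\pi(D)+\tfrac12\theta\,\pi(A).
$$
Also, $\mathbf 1_{B\cup B'}\le(E_S\mathbf 1_A+E_j\mathbf 1_A)/t$. Applying $E_T$ shows that $D\subseteq H_T(st/2)$. Thus $T$ is filled.

It follows that $[d]$ is filled. But $H_{[d]}(t)$ is either empty or the whole space. For some $t$ it must therefore be the whole space for infinitely many $n$, which contradicts (12) because $\pi(A)\le\frac12$. So $\gamma>0$, and Proposition 1 completes the proof. ∎

### 4.2. Compact Gibbs samplers and two counterexamples

**Corollary 2.** *For two variables, suppose that $P_{\rm DUGS}$ is geometrically ergodic and is a compact operator on $L^2(\pi)$. Then a CIS with tight weights is geometrically ergodic if and only if*
$$
\operatorname*{ess\,inf}_x\pi(w\le c\mid X=x)>0\quad\text{for some }c<\infty.\tag{14}
$$

*Proof.* Condition (C1) follows from Proposition 1. For $B\in\mathcal F_1$ and $B'\in\mathcal F_2$,
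$$
\pi(B\cap B')=(\mathbf 1_B,E_1E_2\mathbf 1_{B'})\le\pi(B)^{1/2}\|E_1E_2\mathbf 1_{B'}\|.
$$
The unit vectors $\mathbf 1_{B'}/\pi(B')^{1/2}$ tend weakly to zero as $\pi(B')\to0$. Compactness of $E_1E_2$ therefore gives (C2). The $Y$-update has weight 1, so (R) reduces to (14). ∎

The compactness assumption holds, in particular, for trace-class data augmentation algorithms [12]. The following examples show that neither (C2) nor tightness can simply be omitted from Theorem 2.

**Example 1.** Let $\pi(0,0)=\frac13$ and $\pi(n,0)=\pi(n,n)=2^{-n}/3$ for $n\ge1$. From every state the $Y$-update gives 0 with probability at least $\frac12$. So DUGS is uniformly ergodic and (C1) holds.

Take $q(x\mid0)=3\cdot4^{-x-1}$ for $x\ge0$, and $q(n\mid n)=1$ for $n\ge1$. Then $w(x,0)=2^{x+1}/3$ and $w(n,n)=1$. The weights are tight, and (14) holds with $c=1$. However, $a(n,0)\to0$. For each $\epsilon$, the truncated sampler therefore cannot leave $\{X=n\}$ when $n$ is large. By Theorem 1, the CIS is not geometrically ergodic.

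**Example 2.** Let $\pi$ be uniform on $\{0,1\}^2$, and let $q(x'\mid y)=\mathbf 1_{\{x'=y\}}$. Conditions (C1), (C2) and (R) hold, but the weights are not tight. The CIS never changes $X$.

## 5. Application to log-concave and Gaussian targets

### 5.1. Strongly log-concave targets

In this subsection the components are Euclidean blocks of arbitrary dimension.

**Theorem 3.** *Let $f\propto e^{-U}$, where $U$ is $C^2$ and $mI\le\nabla^2U\le LI$ with $0<m\le L<\infty$. Then* (C1) *and* (C2) *hold. Consequently, an admissible CMH sampler with tight weights is geometrically ergodic if and only if* (R) *holds.*

*Proof.* We use three classical consequences of $\nabla^2U\ge mI$; see [4].

- The Poincaré inequality $\operatorname{Var}_\pi(g)\le m^{-1}\pi(|\nabla g|^2)$ holds.
- If $g$ is $\ell$-Lipschitz, then $\pi(e^{g-\pi(g)})\le e^{\ell^2/(2m)}$.
- If $D^+$ is the closed unit neighbourhood of $D$, then $\pi(D^+)\ge\Phi(\Phi^{-1}(\pi(D))+\sqrt m)$, where $\Phi$ is the standard normal distribution function.

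Every conditional distribution of $\pi$ inherits the Hessian bounds.

Fix a nonempty $S$ and $j\notin S$, and put $T=S\cup\{j\}$. Condition on $x_{(T)}$, and write $u=x_S$ and $v=x_j$. None of the constants below depends on $x_{(T)}$.

Let $\pi_v$ be the law of $u$ given $v$. The function $U(\cdot,v')-U(\cdot,v)$ is $L|v-v'|$-Lipschitz. The exponential moment bound and Jensen's inequality give
$$
\int\Big(\frac{d\pi_v}{d\pi_{v'}}\Big)^2d\pi_{v'}\le\exp\big(2L^2|v-v'|^2/m\big).\tag{15}
$$

To prove (C1), let $h'$ be a bounded function of $u$, and let $g(v)=\pi_v(h')$. By (15) and the Cauchy–Schwarz inequality,
$$
|g(v)-g(v')|^2\le\big(e^{2L^2|v-v'|^2/m}-1\big)\operatorname{Var}_{\pi_{v'}}(h').
$$
So $g$ is Lipschitz, and $|\nabla g(v)|^2\le(2L^2/m)\operatorname{Var}_{\pi_v}(h')$ almost everywhere. Apply the Poincaré inequality to $g$ and integrate over $x_{(T)}$. For bounded $h$ and $h'=E_jh$, this gives
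$$
\|h'-E_Th\|^2\le(1+2L^2/m^2)\|h'-E_Sh'\|^2 .
$$
Also, $\|h'-E_Sh'\|\le\|h-E_jh\|+\|h-E_Sh\|$. Thus $\|h-E_Th\|$ is bounded by a constant multiple of $\|h-E_jh\|+\|h-E_Sh\|$. Induction on $|S|$, followed by approximation in $L^2(\pi)$, proves (C1).

For (C2), we again work conditionally on $x_{(T)}$. The event $B$ then depends only on $v$, and $B'$ only on $u$. Suppose that $\pi(B\cup B')\le s$, and let
$$
D=\{v:\pi_v(B')\ge\eta/2\}.
$$
Then $\pi(D)\le2s/\eta$. By (15) and the Cauchy–Schwarz inequality, $\pi_v(B')\ge c_\eta:=e^{-2L^2/m}\eta^2/4$ on $D^+$. Hence
$$
\pi(B')\ge c_\eta\pi(D^+)\ge c_\eta\Lambda(s)\pi(D),\qquad
\Lambda(s)=\inf_{0<z\le2s/\eta}\frac{\Phi(\Phi^{-1}(z)+\sqrt m)}{z}.
$$
Since $\Lambda(s)\to\infty$ as $s\to0$, for small $s$ we obtain
$$
\pi(B\cap B')\le\tfrac12\eta\,\pi(B)+\pi(D)\le\eta\,\pi(B\cup B').
$$
Integration over $x_{(T)}$ proves (C2). The last assertion is Theorem 2. ∎

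**Remark 3.** For these targets, the full conditionals have uniformly bounded densities and uniformly bounded second moments about their modes. Consider Gaussian independence proposals whose means stay within a bounded distance of the conditional modes, and whose covariance eigenvalues stay in a compact subset of $(0,\infty)$. Their Kullback–Leibler divergences are bounded, so their weights are tight. In particular, Theorem 3 applies when each proposal is the Laplace approximation of the full conditional.

### 5.2. Gaussian targets

Let $\pi=N(0,Q^{-1})$ on $\mathbb R^d$, with scalar components. Join $i\ne j$ by an edge if $Q_{ij}\ne0$. Let $m_i(x_{(i)})$ be the conditional mean of coordinate $i$. Given $x_{(i)}$, the residual
$$
\xi_i=x_i-m_i(x_{(i)})=(Qx)_i/Q_{ii}
$$
has the $N(0,1/Q_{ii})$ density $\phi_i$. Consider the proposals
$$
q_i(x_i'\mid x)=g_i\big(x_i'-m_i(x_{(i)})\big),
$$
where each $g_i$ is an arbitrary probability density which is positive almost everywhere. Define
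$$
D_i(c)=\{t:\phi_i(t)\le c\,g_i(t)\}.
$$

A set $D\subseteq\mathbb R$ is *thick* if $\inf_t\operatorname{Leb}(D\cap[t,t+\ell])>0$ for some $\ell$. For any $\sigma>0$ and a standard normal variable $Z$, this is equivalent to
$$
\inf_t\Pr(t+\sigma Z\in D)>0.\tag{16}
$$
Indeed, the normal density is bounded, is bounded below on compact intervals, and has arbitrarily small mass outside a sufficiently long interval.

**Theorem 4.** *This sampler is geometrically ergodic if and only if there is a $c<\infty$ such that*

(i) *every $D_i(c)$ is thick; and*

(ii) *each connected component of the graph contains an $i$ for which $D_i(c)$ has full Lebesgue measure.*

*Proof.* We have $w_i=\phi_i(\xi_i)/g_i(\xi_i)$. This is finite almost surely, and its conditional law given $x_{(i)}$ does not depend on $x_{(i)}$. So the weights are tight. By Theorem 3, it remains to identify (R).

For $j\notin S$, the law of $\xi_j$ given $x_{(S)}$ is normal with variance
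$$
Q_{jS}Q_{SS}^{-1}Q_{Sj}/Q_{jj}^2 .
$$
This variance is positive exactly when $j$ has a neighbour in $S$.

Assume (i) and (ii), and let $S\subsetneq[d]$. Choose a connected component not contained in $S$. If it is disjoint from $S$, then (ii) supplies $j\notin S$ with $w_j\le c$ almost surely. Otherwise, the component contains some $j\notin S$ with a neighbour in $S$. Then (i) and (16) give a uniform lower bound on $\pi(w_j\le c\mid\mathcal F_S)$. Hence (R) holds.

Conversely, assume (R). Take $S$ to be the complement of a connected component $\Gamma$. The vector $\xi_\Gamma$ is $\mathcal F_S$-measurable and has a positive density. So (R) says that $\prod_{j\in\Gamma}D_j(c)^c$ is Lebesgue null. One of its factors must be null, which proves (ii). This also proves (i) at isolated vertices.

If $j$ is not isolated, take $S=[d]\setminus\{j\}$. Given $x_j$, the residual $\xi_j$ has a fixed positive variance and mean $x_j/(Q_{jj}(Q^{-1})_{jj})$. Thus (R) bounds the probability in (16), with $D=D_j(c)$, from below for almost every $t$. By continuity the bound holds for every $t$, and so $D_j(c)$ is thick. ∎

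**Example 3.** Let $Q$ have a connected graph. Update coordinate 1 by a Gibbs step and, for $i\ge2$, take
$$
g_i(t)\propto\phi_i(t)\big(\sin^2t+e^{-|t|}\big).
$$
The sets $D_i(c)$ are thick for large $c$, so the sampler is geometrically ergodic by Theorem 4.

Yet, for each $i\ge2$ and every value of $x_{(i)}$, the weight is essentially unbounded. The corresponding conditional independence sampler therefore has no spectral gap [17]. The bounded-weight conditions of [11] and [19], and the conditional gap conditions of [14] and [20], all fail. If the Gibbs step for coordinate 1 is also replaced by a proposal of the displayed form, then condition (ii) fails and geometric ergodicity is lost.
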